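\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tho}{\theta^{\circ}}

\title{Some Commitment Survives, but Not All:\\ Vanishing Gaussian Noise in a One-Parameter Model\\ of Bayesian Strategic Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study strategic learning when the learner chooses its scoring rule, agents see the rule through Gaussian noise, and their prior is the learner's equilibrium strategy. The learner selects from a one-parameter family of linear rules. It trades a quadratic accuracy loss against a weighted sum of the groups' improvements, which can encode a fairness goal.

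We ask what fraction of the learner's gain from full transparency remains as the noise level $\sigma$ vanishes. In generic finite games the known answers are extreme: the first-mover advantage disappears in pure equilibria and is fully restored by a mixed one. In our model the answer lies \emph{strictly in between}. No exact equilibrium retains more than $\sqrt3/2+o(1)$ of the gain. Yet for every small $\sigma$ some equilibrium retains a fixed positive fraction, and every fraction up to $1/8$ is attained along a sequence $\sigma\to0$. Retaining a fixed positive fraction requires randomizing over $\Theta(\sigma^{-2})$ rules. As a result, score and utility disparities can jump at full transparency in every equilibrium. The upper bound depends on exact optimization: if the learner tolerates a loss of $e^{-\Omega(1/\sigma^2)}$, any fixed fraction below one can be sustained.
\end{abstract}

\section{Introduction}

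A scoring rule predicts outcomes, and it also tells people where to spend effort. A college may lower the weight of an expensive test, at some cost in accuracy, so that applicants who can afford coaching gain less over those who cannot. The sacrifice is worthwhile only if applicants believe that it was made. The Stackelberg model of strategic classification \citep{hardt} guarantees this by letting agents see the rule exactly.

Avasarala, Wang and Ziani \citep{awz} replace exact observation by a signal with Gaussian noise, which Bayesian agents combine with a prior. They find that some noise often reduces disparities between groups with different costs. Their deployed rule and prior are fixed. They leave open the trade-off faced by a learner who also cares about accuracy.

Once the learner chooses the rule, the prior of a rational agent is a belief about that choice. This creates a difficulty. Agents who are sure which rule will be used ignore the signal, and the learner can then return to the most accurate rule without changing their behavior. Agents pay attention only if the learner randomizes, and the learner randomizes only if it is indifferent among the rules it uses.

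How much of the learner's ability to steer agents survives when the noise is very small? We study this question for Gaussian noise and a continuum of rules, in a model where the learner's payoff is quadratic in the rule and linear in the agents' response.

\paragraph{Summary of Contributions.} Our results concern a learner who chooses one real parameter (Assumption~\ref{as:line}).
\begin{itemize}
\item In Section~\ref{sec:ceiling} we prove a \textbf{ceiling}. As $\sigma\to0$, every exact equilibrium, pure or mixed, retains at most $\sqrt3/2+o(1)$ of the gain from full transparency.
\item In Section~\ref{sec:survive} we prove that a \textbf{constant fraction survives} in some equilibrium. We also show that every such equilibrium mixes over $\Theta(\sigma^{-2})$ rules, although its outcome converges to a single rule.
\item In Section~\ref{sec:fair} we derive the limiting \textbf{score and utility disparities}, which can be discontinuous at $\sigma=0$. We then show that the ceiling disappears for approximate equilibria.
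\end{itemize}

\paragraph{Related work}
Unequal costs as a source of unfairness in strategic learning were identified in \citep{hu,milli}. Partial knowledge of the rule has been modeled by noisy perception \citep{jagadeesan}, by learning from peers \citep{bechavod}, and by a prior over classifiers \citep{cohen}. The gap between committing to a rule and best responding to the agents is studied in \citep{perdomo,frankel}. We take the agents, the signal and the disparity measures from \citep{awz}, and the improvement objective from \citep{bechavod}.

The closest earlier work is on noisy commitment in games. Bagwell \citep{bagwell} observed that any noise with full support removes the first-mover advantage from pure equilibria. Van Damme and Hurkens \citep{vdh} showed that generic finite games also have a mixed equilibrium that converges to the Stackelberg outcome; see \citep{gkr} for more players. Our findings differ in two ways:
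\begin{itemize}
\item \emph{(i) Limit outcome:} with a continuum of rules and Gaussian noise, no sequence of equilibria approaches the Stackelberg outcome in our game.
\item \emph{(ii) Role of mixing:} mixing still preserves part of the advantage, but a bounded number of actions preserves none of it in the limit.
\end{itemize}
Commitment can be restored by giving the leader private information \citep{maggi}. It can be lost under costly observation \citep{morgan} or in contracting games \citep{bhaskar}. Our game has the payoffs of Holmstr\"om's signal-jamming model \citep{holmstrom} without the unknown talent. Unlike noisy signaling games (e.g., \citep{sizhou}), it has no types, so all uncertainty comes from the learner's own mixing. We know of no earlier result placing the limiting value of commitment strictly between the two extremes in such a game.

Several of our tools are borrowed. Finite support through analyticity goes back to Smith \citep{smith}, and counting support points through zeros follows Dytso et al.\ \citep{dytso}. We use Chebyshev systems \citep{karlin}, and we adapt the classical device of dividing an orthogonal polynomial by one of its linear factors \citep{szego}.

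\section{Model and preliminaries}

There is a learner and there are two groups of agents, $g\in\{1,2\}$. Features $x\in\R^d$ have second-moment matrix $\Sigma\succ0$. An agent's true quality is $x^\top\tho$, where $\tho$ is commonly known.

\paragraph{Principal-Agent interaction}
The learner deploys a rule $\theta$, and an agent observes
\[
S=\theta+\sigma Z,\qquad Z\sim\mathcal N(0,\mathbf I_d).
\]
The agent updates a prior $\pi$ on $\theta$ and chooses a feature change $\Delta x_g$. She maximizes her expected score minus the cost $\frac12\Delta x_g^\top A_g\Delta x_g$, where $A_g\succ0$.

\paragraph{Learner's objective}
For weights $\rho_1,\rho_2\in\R$, the learner's payoff is
\begin{equation}\label{eq:V}
V(\theta)=-\tfrac12(\theta-\tho)^\top\Sigma(\theta-\tho)+\sum_g\rho_g\,\E\big[\Delta x_g^\top\tho\mid\theta\big].
\end{equation}
The first term is the prediction loss on the original features. The second values true improvement. Taking $\rho_1=\rho_2>0$ rewards total improvement, and taking $\rho_2=-\rho_1>0$ penalizes the lead of group $1$.

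Let $b=\sum_g\rho_gA_g^{-1}\tho$ and $v=\Sigma^{-1}b$, and suppose $v\neq0$. When $\sigma=0$, agents play $A_g^{-1}\theta$ and the learner deploys $\tho+v$. It gains $\Gamma=\frac12b^\top\Sigma^{-1}b$ over the payoff $V_0=b^\top\tho$ of the most accurate rule.

\begin{assumption}\label{as:line}
The learner chooses among the rules $\theta=\tho+\tau v$, $\tau\in\R$.
\end{assumption}

These are the most accurate rules for each value of $b^\top\theta$. When $d=1$ the assumption is no restriction.

\begin{definition}
For $\sigma>0$, a distribution $\pi$ over rules is an \emph{equilibrium} if every rule in its support maximizes $V$ when agents hold the prior $\pi$. Its \emph{retained fraction} is $\eta(\pi)=(\E_\pi V-V_0)/\Gamma$.
\end{definition}

\paragraph{Fairness metrics}
The \emph{score disparity} is $\mathcal F_s=\E[\theta^\top(\Delta x_1-\Delta x_2)]$. The \emph{utility disparity} $\mathcal F_u$ is the same difference after each group's cost is subtracted. Both are averaged over the signal and over $\theta\sim\pi$. We write $D=A_1^{-1}-A_2^{-1}$.

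\section{Preliminaries: Best Responses and Equilibria}

We measure the rule in units of noise. Put $\lambda=\|v\|/\sigma$ and $\xi=\lambda\tau$, and let $\nu$ be the law of $\xi$. From now on $Z$ is a scalar standard Gaussian. Define
\[
m(y)=\E[\xi\mid\xi+Z=y],\qquad \bar m(x)=\E\,m(x+Z),\qquad U(x)=\bar m(x)-\frac{x^2}{2\lambda}.
\]
The next two lemmas are proved in Appendix~\ref{ap:eq}.

\begin{lemma}\label{le:br}
Agents play $\Delta x_g=A_g^{-1}\E[\theta\mid S]$, and the learner's payoff is $V_0+(2\Gamma/\lambda)U(\xi)$.
\end{lemma}

So the game depends only on $\lambda$, and an equilibrium has $\eta=2U^*/\lambda$, where $U^*=\max U$.

\begin{lemma}\label{le:eq}
Every equilibrium has $0\le\eta\le1$ and is supported on finitely many points
\[
0\le\xi_1<\dots<\xi_N\le\lambda\big(1+\sqrt{1-\eta}\big).
\]
A finitely supported $\nu$ is an equilibrium if and only if $U$ takes a common value, with zero derivative, at all of its atoms. The only pure equilibrium is $\tau=0$, and it has $\eta=0$.
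\end{lemma}

The last statement is Bagwell's observation. The middle one says that local conditions rule out all deviations, even though $U$ need not be concave.

\section{Commitment under Incomplete Information}

\subsection{A ceiling on every equilibrium}\label{sec:ceiling}

\begin{thm}\label{thm:ceiling}
Under Assumption~\ref{as:line}, for every $\varepsilon>0$ there is $\lambda_0$ such that, whenever $\|v\|/\sigma\ge\lambda_0$, every equilibrium satisfies
\[
\eta\le\frac{\sqrt3}{2}+\varepsilon .
\]
\end{thm}

The proof is in Appendix~\ref{ap:asym}, and its idea is as follows. To keep the learner indifferent, the posterior mean $m$ must follow a parabola. It cannot do so on the left, where the parabola turns upward, or on the right, where the support ends. Incentive constraints force the error on the left to dominate the error on the right. Both errors are exponentially small in $\lambda^2$, and comparing their exponents gives
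\begin{equation}\label{eq:eta}
3\eta\le(1+\eta)^{3/2}+(1-\eta)^{3/2}
\end{equation}
in the limit. Equality holds at $\eta=\sqrt3/2$.

\subsection{Equilibria that retain a constant fraction}\label{sec:survive}

\begin{thm}\label{thm:exist}
Under Assumption~\ref{as:line}:
\begin{enumerate}
\item There are absolute constants $\eta_0>0$ and $\lambda_0$ such that an equilibrium with $\eta\ge\eta_0$ exists whenever $\|v\|/\sigma\ge\lambda_0$.
\item For every $\eta\in[0,1/8]$ there is a sequence $\sigma_n\to0$ at which some equilibrium retains exactly $\eta$.
\end{enumerate}
If $v$ is an eigenvector of $\Sigma$, for instance if $\Sigma=\mathbf I_d$, these remain equilibria when the learner may deploy any rule in $\R^d$.
\end{thm}

A general fixed-point theorem does not help here, since it may return the pure equilibrium. In Appendix~\ref{ap:exist} we start from the $N$-point distribution whose cumulants of orders $4$ to $2N$ vanish. We continue it into a connected family of exact equilibria, and show that for large $N$ this family reaches $\eta=1/8$.

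The next theorem describes all equilibria at low noise.

\begin{thm}\label{thm:structure}
Under Assumption~\ref{as:line}, consider equilibria with $\sigma\to0$ whose retained fractions converge to $\eta$. Then $\tau\to1-\sqrt{1-\eta}$ in $L^2$. If $\eta>0$, the number of rules in the support is $\Theta(\lambda^2)$.
\end{thm}

An observer would thus see an almost deterministic rule. Its credibility rests on many nearby alternatives and on distant ones that are almost never used.

\section{Fairness under Endogenous Priors}\label{sec:fair}

Proofs for this section are in Appendix~\ref{ap:fair}.

\subsection{Score and utility disparity}

\begin{corollary}\label{co:fair}
In the setting of Theorem~\ref{thm:structure},
\[
\mathcal F_s=2\mathcal F_u\longrightarrow(\tho+tv)^\top D\,(\tho+tv),\qquad t=1-\sqrt{1-\eta}\le\frac{3-\sqrt3}{2}\approx0.634 .
\]
At $\sigma=0$ the same formula holds with $t=1$.
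\end{corollary}

For example, let $d=1$ and $A_1<A_2$, and choose the fairness weights so that $v=-\tho$. Under full transparency the learner drops the manipulable feature, and both disparities are zero. Under small positive noise, every equilibrium keeps at least $1-\sqrt3/2-o(1)$, about $13\%$, of the disparities of the most accurate rule. With a fixed rule and prior, as in \citep{awz}, disparities are continuous in $\sigma$. The jump arises because noise weakens the learner's incentive to be fair.

\subsection{Approximate equilibria}

Call $\pi$ an \emph{$\varepsilon$-equilibrium} if every rule in its support is within $\varepsilon\Gamma$ of maximizing $V$ when agents hold the prior $\pi$.

\begin{thm}\label{thm:approx}
Under Assumption~\ref{as:line}, for every $\eta\in(0,1)$ there is $\kappa>0$ such that, for all large $\lambda$, some $e^{-\kappa\lambda^2}$-equilibrium has retained fraction within $e^{-\kappa\lambda^2}$ of $\eta$.
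\end{thm}

So exact and approximate equilibria give different predictions in this game, even when the tolerance is exponentially small.

\section{Conclusion and Limitations}

When the learner chooses the rule and agents anticipate the choice, almost full transparency does not reproduce full transparency. In our model:
\begin{itemize}
\item A learner who uses one rule, or a bounded number of rules, retains none of its gain as the noise vanishes.
\item The best exact equilibrium retains a fraction bounded away from both $0$ and $1$.
\item Approximate equilibria can retain any fixed fraction below $1$.
\end{itemize}

\paragraph{Limitations and Future Work.}
We do not determine the best limiting fraction. Its upper limit lies in $[1/8,\sqrt3/2]$. The ceiling is proved for a one-parameter family of rules, and we do not know whether it holds for unrestricted rules when $d\ge2$. Our proofs also use the form of \eqref{eq:V}. They do not cover a learner who measures accuracy on the modified features. Finally, we do not address which equilibrium a learning process would select.

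\appendix

\section{Proofs for the equilibrium conditions}\label{ap:eq}

Let $\varphi$ be the standard normal density. Zeros are real and counted with multiplicity. For reals $s_1,\dots,s_n$, repeats allowed, let $\mathcal K(s_1,\dots,s_n)$ be the kernel of $\prod_i(\partial-s_i)$. By Rolle's theorem, applying $\partial-s$ lowers the number of zeros in an interval by at most one. This gives two standard facts \citep{karlin}.
\begin{itemize}
\item[(C1)] A nonzero element of $\mathcal K(s_1,\dots,s_n)$ has at most $n-1$ zeros. Hence Hermite interpolation at $n$ points is solvable in this space, and any $n-1$ points are the exact zero set of some element.
\item[(C2)] A nonzero analytic function orthogonal to $\mathcal K(s_1,\dots,s_n)$ in $L^2(\varphi)$ changes sign at least $n$ times. Otherwise (C1), applied to a subspace, gives an element with the same sign everywhere.
\end{itemize}

For $\nu$ with atoms $\xi_1<\dots<\xi_N$, put $L=\xi_N-\xi_1$ and
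\[
w_j=\nu(\xi_j)e^{-\xi_j^2/2},\qquad F(y)=\sum_jw_je^{\xi_jy},\qquad W=\mathcal K(\xi_1,\xi_1,\dots,\xi_N,\xi_N).
\]
Then $p=F\varphi$ is the density of $\xi+Z$ and $m=F'/F$. The derivative $m^{(k)}$ is the $(k+1)$-st posterior cumulant, so $0\le m'\le L^2/4$. Given $m_*(y)=\alpha_0+\alpha_1y+\alpha_2y^2$, define
\[
r=m-m_*,\qquad \bar r(x)=\E\,r(x+Z),\qquad h=rF=\sum_jw_j\big(\xi_j-m_*(y)\big)e^{\xi_jy}.
\]
We use repeatedly that
\begin{equation}\label{eq:tilt}
\int r(y)e^{xy}\varphi(y)\,dy=e^{x^2/2}\,\bar r(x).
\end{equation}

\begin{lemma}\label{le:count}
If $\alpha_2>0$, then $h$ has at most $2N$ zeros. If $\alpha_2=0$, then $h\equiv0$ or $h$ has at most $2N-1$ zeros.
\end{lemma}

\begin{proof}
If $\alpha_2=0$ then $h\in W$. If $\alpha_2>0$, apply Rolle's theorem to
\begin{equation}\label{eq:sign}
\prod_i(\partial-\xi_i)^2\,h=-2\alpha_2\sum_jw_j\prod_{i\ne j}(\xi_j-\xi_i)^2\,e^{\xi_jy}<0 .\qedhere
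\end{equation}
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{le:br}}]
The agent's response follows from her first-order condition. The statistic $Y=v^\top(S-\tho)/(\sigma\|v\|)$ is sufficient for $\xi$ and equals $\xi$ plus standard Gaussian noise. So $\E[\theta\mid S]=\tho+v\,m(Y)/\lambda$. Substitute this into \eqref{eq:V} and use $v^\top\Sigma v=b^\top v=2\Gamma$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{le:eq}}]
For any prior, with $p$ the density of $Y$, we have $\E[e^{(y-\xi)^2/2}\mid Y=y]=\varphi(0)/p(y)$. Jensen's inequality gives $(m(y)-y)^2\le2\log(\varphi(0)/p(y))=O(1+y^2)$. So $U$ is analytic and tends to $-\infty$ at both ends. It therefore has finitely many maximizers.

At each atom of an equilibrium, $\xi_j=\lambda\bar m'(\xi_j)\ge0$. Also
\[
0\le U(0)\le U^*=U(\xi_N)\le\xi_N-\xi_N^2/2\lambda,
\]
which gives the bounds on $\eta$ and $\xi_N$. If $N=1$, then $\bar m'=0$ and so $\xi_1=0$.

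Conversely, suppose $U(\xi_j)=u$ and $U'(\xi_j)=0$ for all $j$. Take $m_*(y)=u+(y^2-1)/2\lambda$, so that $\bar r=U-u$. By \eqref{eq:tilt}, $r\perp W$ in $L^2(\varphi)$. If $\bar r$ had any further zero, or a zero of order three at an atom, then (C2) would give $r$ at least $2N+1$ sign changes. This contradicts Lemma~\ref{le:count}. So $\bar r$ does not change sign, and $U\le u$.
\end{proof}

In the rest of this appendix and in Appendix~\ref{ap:asym}, $\nu$ is an equilibrium and
\[
m_*(y)=U^*+\frac{y^2-1}{2\lambda}.
\]
Thus $\bar r\le0$ and $r\perp W$. By (C2) and Lemma~\ref{le:count}, $r$ has exactly $2N$ zeros $z_1<\dots<z_{2N}$, all simple. It is negative outside $[z_1,z_{2N}]$.

\begin{lemma}\label{le:convex}
The function $|h(y)|e^{-\xi_1y}$ is convex and decreasing on $(-\infty,z_1]$. The function $|h(y)|e^{-\xi_Ny}$ is convex and increasing on $[z_{2N},\infty)$.
\end{lemma}

\begin{proof}
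By \eqref{eq:sign}, $(\partial-\xi_1)^2h$ has at most $2N-2$ zeros. By Rolle's theorem it has that many in $(z_1,z_{2N})$. So $(-he^{-\xi_1y})''$ has constant sign on $(-\infty,z_1]$, and it tends to $w_1/\lambda>0$ at $-\infty$. A convex function that is positive to the left of $z_1$ and zero at $z_1$ is decreasing there. The other side is symmetric.
\end{proof}

\begin{lemma}\label{le:factor}
Let $f$ be either (i) a nonzero element of $\mathcal K(s_0,\dots,s_n)$ with $n$ zeros, where $s_0\le\dots\le s_n$, or (ii) the function $h$, with $n=2N$. Let $I=[s_0,s_n]$ in case (i) and $I=[\xi_1,\xi_N]$ in case (ii). If $\zeta_1,\dots,\zeta_n$ are the zeros of $f$, then
\[
f(y)=\pm\Psi(y)\prod_k(y-\zeta_k),\qquad\Psi(y)=\int_Ie^{xy}\beta(dx),
\]
for a nonzero positive measure $\beta$ on $I$. In particular, $\Psi'/\Psi\in I$.
\end{lemma}

\begin{proof}
Write $f(y)=T(x\mapsto e^{xy})$, where $T$ is a combination of derivatives evaluated at points of $I$. In case (ii),
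\begin{equation}\label{eq:T}
T(P)=\sum_jw_j\big[(\xi_j-\alpha_0)P(\xi_j)-\alpha_1P'(\xi_j)-\alpha_2P''(\xi_j)\big].
\end{equation}
The functional $T$ vanishes on $\mathcal K(\zeta_1,\dots,\zeta_n)$. So for smooth $u$ we may define $\beta(u)=T(P)$, where $P$ is any solution of $\prod_k(\partial-\zeta_k)P=u$. By (C1), choose $P$ to vanish at $s_0,\dots,s_{n-1}$ in case (i), and doubly at every $\xi_j$ in case (ii).

Suppose $u>0$ on $I$. By Rolle's theorem, $P$ has no further zero in $I$. In case (ii), the numbers $P''(\xi_j)$ are then nonzero and of one sign, so $T(P)\ne0$. In case (i), only the highest derivative at $s_n$ contributes to $T(P)$. That derivative is nonzero. So is its coefficient, since otherwise $f\in\mathcal K(s_0,\dots,s_{n-1})$ could not have $n$ zeros.

Thus $\beta$ never vanishes on the convex cone of functions positive on $I$. Up to sign it is a positive measure on $I$. Finally, $\beta(e^{xy})=f(y)/\prod_k(y-\zeta_k)$.
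\end{proof}

\begin{lemma}\label{le:balance}
Let $z$ be any zero of $r$.
\begin{enumerate}
\item[(a)] $\displaystyle\int\frac{r^2p}{y-z}\,dy\le0$.
\item[(b)] There is a function $\omega>0$ with $\omega(0)=1$ and $|(\log\omega)'|\le L$ such that $\displaystyle\int\frac{r^2p\,\omega}{y-z}\,dy=0$.
\item[(c)] $|z-\xi_1|\le2L+2\sqrt{2N}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $m(z)=m_*(z)$,
\[
\frac{h(y)}{y-z}=\frac{(m(y)-m(z))F(y)}{y-z}-\frac{(y+z)F(y)}{2\lambda}.
\]
The last term lies in $W$. The numbers $a_j=w_j(\xi_j-m(z))e^{\xi_jz}$ sum to zero, so the first term equals $\sum_ja_j\int_{m(z)}^{\xi_j}e^{x(y-z)}dx$. This is a nonnegative mixture of the functions $e^{xy}$. Integrate against $r\varphi$, and use $r\perp W$, \eqref{eq:tilt} and $\bar r\le0$.

(b) Let $Q(y)=\prod_{z_k\neq z}(y-z_k)$. By (C1) and Lemma~\ref{le:factor}, we have $h=-(y-z)Q\Psi$, and $W$ contains a function $Q\Psi_1$. Here $\Psi,\Psi_1>0$ have logarithmic derivatives in $[\xi_1,\xi_N]$. The relation $r\perp Q\Psi_1$ is the claim, with $\omega$ proportional to $\Psi_1/\Psi$.

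(c) The same relation says that $z$ is the mean of the density proportional to $Q^2\varphi\,\Psi\Psi_1/F$. The factor $\Psi\Psi_1/F$ has logarithmic derivative at most $s=\xi_N+L$. By monotone likelihood ratio, $z$ is at most the mean of the density proportional to $Q^2\varphi(\cdot-s)$. In $L^2(\varphi(\cdot-s))$, that mean is $s+2\langle Q,Q'\rangle/\|Q\|^2$. Expanding in Hermite polynomials gives $\|Q'\|\le\sqrt{2N}\|Q\|$. The lower bound is symmetric.
\end{proof}

\begin{lemma}\label{le:jensen}
There is an absolute constant $C$ such that $N\le2(\xi_N+1)^2+C\log(2+\lambda)$.
\end{lemma}

\begin{proof}
The function $\bar r(x)=\bar m(x)-U^*-x^2/2\lambda$ is entire, and $|\bar m(x+it)|\le2\lambda e^{t^2/2}$. Since $\bar m$ is nondecreasing, $\bar r(-1)\le\bar r(0)-1/2\lambda\le-1/2\lambda$. Apply Jensen's formula on the disc of radius $R=e(\xi_N+1)$ about $-1$. Each of the $2N$ zeros contributes at least $1$, so $2N\le R^2/2+O(\log(2+\lambda))$.
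\end{proof}

\section{Proofs for the small-noise analysis}\label{ap:asym}

Consider a sequence of equilibria with $\lambda\to\infty$. Let $y_*>0$ solve $m_*(y_*)=\xi_N$. Since $m\le\xi_N$, every zero satisfies $|z_k|\le y_*\le2\lambda+1$. Passing to a subsequence, assume
\[
U^*/\lambda\to c,\qquad z_1/\lambda\to\zeta,\qquad y_*/\lambda\to a .
\]
Then $\eta\to2c$ and $\xi_N/\lambda\to c+a^2/2$. Define $\tau_\pm=1\pm\sqrt{1-2c}$ and
\[
f_\pm(t)=ct-\frac{t^2}2\pm\frac{t^3}6,\qquad
\Lambda(u)=\max_{t\ge0}\Big(ut-\frac{t^2}2-\frac{t^3}6\Big)=\frac{(1+2u)^{3/2}-1}{3}-u .
\]
The function $f_+$ increases on $[0,\tau_-]$, decreases on $[\tau_-,\tau_+]$, and increases afterwards.

Let $\psi(y)=\int_0^ym_*$ and $q(y)=\exp\int_0^yr$, so that $F=F(0)\,q\,e^{\psi}$. Uniformly for $0\le t\le4$,
\begin{equation}\label{eq:p}
p(\lambda t)=p(0)\,q(\lambda t)\,e^{\lambda^2f_+(t)+o(\lambda^2)}.
\end{equation}
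The function $x\mapsto\E\log q(x+Z)$ has derivative $\bar r\le0$. On $[0,4\lambda]$ it differs from $\log q$ by $O(\lambda)$, because $0\le m\le2\lambda$. Hence
\begin{equation}\label{eq:mono}
q(y')\le e^{O(\lambda)}q(y)\qquad(0\le y\le y'\le4\lambda).
\end{equation}
The denominators in Lemma~\ref{le:balance} cost only polynomial factors. For an interval $J\subset[-4\lambda,4\lambda]$, a zero $z$, and a weight $0<\omega\le e^{O(\lambda^2)}$,
\begin{equation}\label{eq:sing}
\int_J\frac{r^2p\,\omega}{|y-z|}\,dy\le O(\lambda^3)\sup_J(r^2p\,\omega)+e^{-\lambda^3}.
\end{equation}
To see this, split the integral at $|y-z|=e^{-\lambda^3}$ and use $|r'|=O(\lambda^2)$ near $z$. The last term is negligible because $p(0)\ge\varphi(2\lambda)$.

\subsection{The left end}

\begin{lemma}\label{le:left}
We have $\zeta\ge0$ and $\xi_1\ge U^*-o(\lambda)$. For $0\le y\le z_1$,
\[
|r(y)|\le\lambda e^{-y^3/6\lambda}\qquad\text{and}\qquad e^{-O(\lambda^{4/3})}\le q(y)\le1 .
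\]
\end{lemma}

\begin{proof}
Let $k(y)=|h(y)|e^{-\xi_1y}$. For $y<z_1$, Lemma~\ref{le:convex} gives $-k'/k\ge1/(z_1-y)$. Equivalently,
\begin{equation}\label{eq:leftode}
|r|\Big(m-\xi_1+\frac1{z_1-y}\Big)\le r'=m'-\frac y\lambda .
\end{equation}
On $[0,z_1]$ this shows $m'\ge y/\lambda$, so $m-\xi_1\ge y^2/2\lambda$. Hence $(\log|r|)'\le-y^2/2\lambda$ there. Since $|r(0)|\le U^*\le\lambda$, the bound on $r$ follows. Integrating it gives the bound on $q$.

Fix $\delta\in(0,1/4)$. We have $m(y)\Pr(Z\ge y)\le\bar m(0)\le U^*$. So for $y\le-\delta\lambda$, we get $m(y)\le U^*+o(1)$ and $r(y)\le-\delta^2\lambda/3$. Thus $z_1>-\delta\lambda$, and $\zeta\ge0$.

Some $y_1\in[-2\delta\lambda,-\delta\lambda]$ has $m'(y_1)\le2/\delta$. By \eqref{eq:leftode}, $m(y_1)-\xi_1=O_\delta(1/\lambda)$. So some $y_2\in[-3\delta\lambda,-2\delta\lambda]$ has both $m(y_2)-\xi_1=o(1)$ and $m'(y_2)=o(1)$. Applying \eqref{eq:leftode} at $y_2$ gives
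\[
U^*-\xi_1-o(1)\le|r(y_2)|\le3\lambda\,(3\delta+o(1)).
\]
Since $\delta$ is arbitrary, $\xi_1\ge U^*-o(\lambda)$.
\end{proof}

Suppose $c>0$, and fix $\delta\in(0,c)$ with $\delta^3/6\le\Lambda(c)$. Define
\[
(s,\,y_s,\,M)=\begin{cases}\big(\zeta,\ z_1,\ \max_{[0,\zeta]}f_-\big)&\text{if }\zeta>0,\\[2pt]
\big(\delta,\ \delta\lambda,\ \delta^3/6\big)&\text{if }\zeta=0.\end{cases}
\]
Then $M\le\Lambda(c)$. Moreover, $f_+(s)>M$ whenever $s<\tau_-$. In the first case this holds because $f_+$ increases on $[0,s]$ and exceeds $f_-$ on $(0,s]$. In the second it holds because $\delta<c$.

\begin{lemma}\label{le:flat}
If $c>0$, then $\log q(y_s)\ge-\lambda^2\delta^3/6-o(\lambda^2)$. Uniformly for $y_s\le y\le4\lambda$,
\begin{equation}\label{eq:flat}
\Big(\sqrt{q(y)/q(y_s)}-1\Big)^2\le\exp\Big(\lambda^2\big[M-\min_{[y_s/\lambda,\,y/\lambda]}f_++o(1)\big]\Big).
\end{equation}
\end{lemma}

\begin{proof}
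Let $M_0=\max_{[0,\zeta]}f_-\ge0$. For $y\le0$ we have $p(y)\le p(0)e^{-y^2/2}$, since all atoms are nonnegative. For $0\le\lambda t\le z_1$, Lemma~\ref{le:left} and \eqref{eq:p} give $(r^2p)(\lambda t)\le p(0)e^{\lambda^2f_-(t)+o(\lambda^2)}$. So Lemma~\ref{le:balance}(a) and \eqref{eq:sing} yield
\[
\int_{z_1}^{4\lambda}r^2p\,dy\le5\lambda\int_{-\infty}^{z_1}\frac{r^2p}{z_1-y}\,dy\le p(0)\,e^{\lambda^2M_0+o(\lambda^2)}.
\]
Now $r^2p=4\big((\sqrt q)'\big)^2\,p/q$. By Cauchy--Schwarz and \eqref{eq:p},
\[
\big(\sqrt{q(y)}-\sqrt{q(y_s)}\big)^2\le\exp\Big(\lambda^2\big[M_0-\min_{[y_s/\lambda,\,y/\lambda]}f_++o(1)\big]\Big).
\]
If $\zeta>0$, then $M=M_0$ and $q(y_s)=e^{o(\lambda^2)}$ by Lemma~\ref{le:left}. If $\zeta=0$, then $M_0=0$. For $y\ge z_1$ we have $m(y)\ge m_*(z_1)\ge m_*(0)$, so $r(y)\ge-y^2/2\lambda$. Hence $q(y_s)\ge e^{-\lambda^2\delta^3/6-o(\lambda^2)}$. In both cases, dividing by $q(y_s)$ gives \eqref{eq:flat}.
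\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:ceiling}}]
It suffices to show that $2c\le\sqrt3/2$ whenever $c>0$. On $[3\lambda,4\lambda]$ we have $r\le-2\lambda$. Together with \eqref{eq:mono}, this gives $q(4\lambda)/q(y_s)\to0$. So \eqref{eq:flat} forces $\min_{[s,4]}f_+\le M$.

If $s\ge\tau_-$, this minimum is at least $f_+(\tau_+)$. If $s<\tau_-$, it equals $\min\{f_+(s),f_+(\tau_+)\}$, and $f_+(s)>M$. In both cases
\[
c-\frac{1+(1-2c)^{3/2}}3=f_+(\tau_+)\le M\le\Lambda(c).
\]
This is \eqref{eq:eta} with $\eta=2c$. The right side of \eqref{eq:eta} minus the left is strictly decreasing on $[0,1]$. It vanishes at $\sqrt3/2$, because $\sqrt{1\pm\sqrt3/2}=(\sqrt3\pm1)/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:structure}}]
It suffices to argue along subsequences as above. Lemma~\ref{le:jensen} gives $N=O(\lambda^2)$.

\emph{Convergence.} We claim that $q(\lambda\tau_-)\ge e^{-o(\lambda^2)}$. This is trivial if $c=0$. If $\zeta\ge\tau_->0$, it follows from Lemma~\ref{le:left} and $|r|=O(\lambda)$ on $[0,4\lambda]$. Otherwise $s<\tau_-$, and it follows from Lemma~\ref{le:flat}, since $\delta$ is arbitrary.

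As $p\le1$, the claim and \eqref{eq:p} give $p(0)\le e^{-\lambda^2f_+(\tau_-)+o(\lambda^2)}$. By \eqref{eq:p} and \eqref{eq:mono}, an atom at $\lambda t$ has mass at most
\[
\sqrt{2\pi}\,p(\lambda t)\le e^{\lambda^2[f_+(t)-f_+(\tau_-)+o(1)]}.
\]
There are $O(\lambda^2)$ atoms, all with $0\le t\le\tau_++o(1)$, and $\tau_-$ is the unique maximizer of $f_+$ on $[0,\tau_+]$. So $\tau\to\tau_-$ in probability. Since $0\le\tau\le2$, it converges in $L^2$.

\emph{Number of atoms.} Let $c>0$. There are $\kappa>0$ and a nondegenerate closed interval $J\subset(0,2]$ such that $q(y)/q(y')=1+O(e^{-\kappa\lambda^2})$ for $y,y'\in\lambda J$. If $\zeta>0$, take $J=[\zeta/3,2\zeta/3]$ and use Lemma~\ref{le:left}. If $\zeta=0$, take $J=[\delta,\tau_-]$ and use \eqref{eq:flat}.

For $y$ in the middle third of $\lambda J$, define the entire functions
\[
G(u)=\E\big[e^{u(\xi-m_*(y))}\mid Y=y\big],\qquad G_*(u)=\exp\Big(\frac{yu^2}{2\lambda}+\frac{u^3}{6\lambda}\Big).
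\]
For real $u$, $G(u)=G_*(u)\,q(y+u)/q(y)$. Fix a small $\epsilon>0$ and consider the disc $|u|\le\epsilon\lambda$. On its real diameter, $|G-G_*|=O(e^{(2\epsilon^2-\kappa)\lambda^2})$. On the whole disc, $|G-G_*|=O(e^{2\epsilon^2\lambda^2})$, because $|G(u)|\le G(\operatorname{Re}u)$.

Let $R=\epsilon\lambda/4$. Seen from a point $it$ with $|t|\le R$, the diameter has harmonic measure at least $1/2$ in the half-disc. Since $\log|G-G_*|$ is subharmonic, the two-constants theorem \citep{ransford} gives $|G(it)-G_*(it)|\le e^{-\kappa\lambda^2/4}$, provided $\epsilon$ is small.

Take a real Schwartz function $\chi_0\ne0$ with Fourier transform supported in $[-\frac12,\frac12]$. Let $\chi(x)=(C_0^2-x^2)\chi_0(x)^2$, with $C_0$ so large that $\hat\chi(0)=\int\chi>0$. Since $|G_*(it)|=e^{-yt^2/2\lambda}$, dominated convergence gives, uniformly in $y$,
\[
R\,\E\big[\chi\big(R(\xi-m_*(y))\big)\mid Y=y\big]=\frac1{2\pi}\int_{-R}^R\hat\chi(t/R)\,G(it)\,dt=\frac{\hat\chi(0)}{\sqrt{2\pi y/\lambda}}+o(1)>0 .
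\]
So some atom lies within $C_0/R=O(1/\lambda)$ of $m_*(y)$. As $y$ varies, $m_*(y)$ covers an interval of length $\Omega(\lambda)$. Hence $N=\Omega(\lambda^2)$.
\end{proof}

\subsection{The right end}

\begin{lemma}\label{le:right}
If $c+a^2<a$, then $\Lambda(c+\frac32a^2)\ge\frac23a^3$.
\end{lemma}

\begin{proof}
On $(-\infty,0]$ we have $r'\ge|y|/\lambda$. So $r$ has at most one zero there, and $z=z_{2N}$ is positive. Lemma~\ref{le:balance}(b) gives
\begin{equation}\label{eq:two}
\int_{-\infty}^z\frac{r^2p\,\omega}{z-y}\,dy=\int_z^\infty\frac{r^2p\,\omega}{y-z}\,dy .
\end{equation}
Since $r(-\frac13)-r(-\frac23)\ge1/6\lambda$, we have $|r|\ge1/12\lambda$ on $[-1,-\frac23]$ or on $[-\frac13,0]$. So the left side of \eqref{eq:two} is at least $p(0)e^{-O(\lambda)}$.

Let $z\le y=\lambda t\le y_*$. Lemma~\ref{le:convex} gives
\[
|h(y)|\le|h(y_*)|e^{-\xi_N(y_*-y)}\le2\lambda F(y_*)e^{-\xi_N(y_*-y)}.
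\]
By \eqref{eq:mono}, $q(y_*)^2/q(y)\le e^{O(\lambda)}$. By Lemma~\ref{le:left}, $L\le\lambda(a^2/2+o(1))$. Using $r^2p=h^2\varphi/F$ and $\omega(y)\le e^{Ly}$, we obtain
\begin{align*}
\log\frac{r^2p\,\omega}{p(0)}&\le2\psi(y_*)-\psi(y)-2\xi_N(y_*-y)-\frac{y^2}2+Ly+O(\lambda)\\
&\le\lambda^2\Big[\Big(c+\frac32a^2\Big)t-\frac{t^2}2-\frac{t^3}6-\frac23a^3+o(1)\Big].
\end{align*}
At $y=y_*$ the same bound holds for $p\,\omega$ in place of $r^2p\,\omega$. For $y\ge y_*$ and large $\lambda$,
\[
(\log p\,\omega)'\le\xi_N+L-y\le y_*-y,
\]
because $c+a^2<a$. So $p\,\omega$ has Gaussian decay beyond $y_*$, while $r$ grows polynomially. By \eqref{eq:sing}, the right side of \eqref{eq:two} is at most $p(0)\exp(\lambda^2[\Lambda(c+\frac32a^2)-\frac23a^3+o(1)])$. Comparing the two sides proves the lemma.
\end{proof}

\section{Proofs for the existence of equilibria}\label{ap:exist}

Fix $N\ge2$. We first show that the atoms of an equilibrium cannot spread out while the parabola $m_*$ stays flat.

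\begin{lemma}\label{le:spread}
There is $C_N$ such that every equilibrium with $N$ atoms satisfies
\[
L\le C_N\Big[\frac{\xi_1}\lambda\Big(L+\frac1L\Big)+\frac1\lambda\Big(L+\frac1L\Big)^2\Big].
\]
\end{lemma}

\begin{proof}
Translate the atoms and the signal so that the lowest atom is at $0$. The translated $m_*$ has $\alpha_2=1/2\lambda$, and $\alpha_1\ge0$ is the original value of $\xi_1/\lambda$. By Lemma~\ref{le:balance}(c), $|z_k|\le K=2L+2\sqrt{2N}$. The functional $T$ in \eqref{eq:T} vanishes on $\mathcal K(z_1,\dots,z_{2N})$.

One of the two extreme atoms is at distance at least $L/2$ from $\alpha_0$. Between it and $\alpha_0$ lies an open interval of length $2\Delta=L/2N$ containing no atom. Let $x_0$ be its midpoint. Call an atom \emph{outer} if $x_0$ separates it from $\alpha_0$, and \emph{inner} otherwise. There are at most $N-1$ inner atoms.

Prescribe a double zero at each inner atom. If the outer atoms lie to the right, also prescribe a simple zero at $x_0$. This makes $n\le2N-1$ zeros. Take $P\in\mathcal K(z_1,\dots,z_{n+1})$ with exactly these zeros and with $P\ge0$ on the inner side of $x_0$.

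Each inner atom contributes $-w_j\alpha_2P''(\xi_j)\le0$ to $T(P)$. Each outer atom has $(\xi_j-\alpha_0)P(\xi_j)<0$. Since $T(P)=0$, some outer atom satisfies
\[
\Delta\le|\xi_j-\alpha_0|\le\alpha_1\,|P'/P|(\xi_j)+\alpha_2\,|P''/P|(\xi_j).
\]
All zeros of $P$ are at distance at least $\Delta$ from $\xi_j$. With $K'=K+2N/\Delta$, Lemma~\ref{le:factor} gives $|P'/P|\le K'$ and $|P''/P|\le K'^2$ at $\xi_j$. Finally, $K'=O_N(L+1/L)$.
\end{proof}

\subsection{A connected family of equilibria}

Let $\mathcal P$ be the set of distributions with exactly $N$ atoms $0=x_1<\dots<x_N=1$. It is an open subset of $\R^{2N-3}$. For $\mu\in\mathcal P$ and $L>0$, let $\nu$ be $\mu$ dilated by $L$. List the atoms of $\nu$, each twice, as $t_0,\dots,t_{2N-1}$. Using divided differences, set
\[
\Phi_k(L,\mu)=k!\,L^{-(k+1)}\,\bar m[t_0,\dots,t_k].
\]
By the Hermite--Genocchi formula, $\Phi_k$ is an average of $(k+1)$-st posterior cumulants of $\xi/L$. It therefore extends continuously to $L=0$, where it equals the cumulant $\kappa_{k+1}(\mu)$. Define
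\[
\mathcal S=\{(L,\mu)\in[0,\infty)\times\mathcal P:\ \Phi_2>0,\ \ \Phi_3=\dots=\Phi_{2N-1}=0\}.
\]
For $L>0$, membership in $\mathcal S$ means that a convex parabola is tangent to $\bar m$ at every atom. Translating $\nu$ translates the graph of $\bar m$ along the diagonal, so we may place the vertex of the parabola above $0$. By Lemma~\ref{le:eq}, the translated $\nu$ is an equilibrium for $\lambda=1/(L^3\Phi_2)$. We identify such points of $\mathcal S$ with these equilibria.

\begin{lemma}\label{le:start}
The set $\mathcal S$ has exactly one point with $L=0$. At that point, the Jacobian of $\mu\mapsto(\kappa_4,\dots,\kappa_{2N})$ is nonsingular.
\end{lemma}

\begin{proof}
Using an increasing affine map, normalize by $\kappa_1=0$ and $\kappa_3=1$ in place of $x_1=0$ and $x_N=1$. Define a linear functional on polynomials by $E_u[P]=(e^{u\partial^2/2+\partial^3/6}P)(0)$. Its formal cumulants are $0,u,1,0,0,\dots$. We need an $N$-point distribution that agrees with some $E_u$ up to degree $2N$.

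\emph{Existence.} Consider the quadratic form $P\mapsto E_u[P^2]$ on polynomials of degree at most $N$. It is not positive definite for $u\le0$. It is positive definite for large $u$, since after rescaling it converges to the Gaussian form. At the infimum of the values of $u$ where it is positive definite, it is positive semidefinite and singular.

Let $P$ be a monic null polynomial of least degree $n\le N$. Gaussian quadrature \citep{szego} gives a distribution on the $n$ distinct real zeros of $P$ that agrees with $E_u$ up to degree $2n-1$.

Suppose $n<N$. If $Q$ is null and $\deg Q\le N-2$, then $E_u[(xQ)^2]=E_u[Q\cdot x^2Q]=0$, so $xQ$ is null. Hence $E_u$ vanishes on all multiples of $P$ of degree at most $2N-1$, and the quadrature is exact up to that degree. Its moment generating function $F$ then satisfies $F'/F-uy-y^2/2=O(y^{2N-1})$ at $0$. This contradicts Lemma~\ref{le:count}, since $2N-1>2n$. So $n=N$, and $E_u[P^2]=0$ extends exactness to degree $2N$.

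\emph{Uniqueness.} Suppose there are solutions for $u<u'$. Add independent $\mathcal N(0,u'-u)$ noise to the first. The result has a density and agrees with $E_{u'}$ up to degree $2N$, so the form at $u'$ is positive definite. This is impossible if an $N$-point distribution represents it. For fixed $u$, the moments determine the $N$-point distribution.

\emph{Nonsingularity.} Take a tangent vector to $\mathcal P$ that fixes $\kappa_4,\dots,\kappa_{2N}$ to first order. Add an infinitesimal translation and dilation so that it also fixes $\kappa_1$ and $\kappa_3$. Let $P=\prod_j(x-x_j)$ be held fixed. The integral $\int P^2d\mu$ is at its minimum value $0$, so its derivative vanishes. Computed through cumulants, that derivative is
\[
\dot\kappa_2\cdot\tfrac12\int(P^2)''\,d\mu=\dot\kappa_2\int(P')^2\,d\mu .
\]
So $\dot\kappa_2=0$, and all moments up to degree $2N$ are stationary. By Hermite interpolation, so are all atoms and weights. The original vector was therefore a translation plus a dilation. It fixes $x_1$ and $x_N$, so it is zero.
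\end{proof}

\begin{lemma}\label{le:continuum}
For every $L_0>0$, some compact connected subset of $\mathcal S$ contains the point with $L=0$ and a point with $L=L_0$.
\end{lemma}

\begin{proof}
We first show that $\mathcal S\cap\{L\le L_0\}$ is compact. Take a sequence in it with $L>0$, with the lowest atom placed at $0$. Use the variables $x=\xi/L$ and $\tilde y=Ly$, and divide $m$ and $m_*$ by $L$. The parabola now has coefficients
\[
\tilde\alpha_0=\alpha_0/L,\qquad\tilde\alpha_1=\alpha_1/L^2,\qquad\tilde\alpha_2=\alpha_2/L^3=\Phi_2/2 .
\]
The zeros $Lz_k$ are bounded by Lemma~\ref{le:balance}(c). At these points the parabola interpolates the rescaled $m$, whose derivatives are uniformly bounded. So its coefficients are bounded. Lemma~\ref{le:spread} shows that $\tilde\alpha_1+\tilde\alpha_2$ is bounded away from $0$.

Pass to a subsequence along which $L$, the atoms, the weights, the zeros and the coefficients converge. The limiting $h$ is not identically zero, since the limiting $m$ is bounded and the limiting $m_*$ is not constant. By Hurwitz's theorem it has at least $2N$ real zeros. Lemma~\ref{le:count} then forces $N$ distinct atoms of positive mass and $\tilde\alpha_2>0$. So the limit lies in $\mathcal S$.

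We now use the Leray--Schauder continuation theorem \citep{leray}. Let $O$ be relatively open in $[0,L_0]\times\R^n$, and let $\Phi:O\to\R^n$ be continuous with compact zero set. The theorem states that if $\Phi(0,\cdot)$ has nonzero Brouwer degree, then a component of the zero set meets both $\{L=0\}$ and $\{L=L_0\}$. Take $O=\{\Phi_2>0\}\subset[0,L_0]\times\mathcal P$ and $\Phi=(\Phi_3,\dots,\Phi_{2N-1})$. The degree is $\pm1$ by Lemma~\ref{le:start}.
\end{proof}

\subsection{Following the family}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:exist}}]
Let $\mathcal B$ be the set of equilibria with $\eta\le1/8$ and $y_*/\lambda\le1/3$. Lemma~\ref{le:right} has two consequences.
\begin{itemize}
\item[(E1)] For large $\lambda$, no equilibrium in $\mathcal B$ has $y_*/\lambda=1/3$. Otherwise we obtain a limit with $c\le1/16$ and $a=1/3$, so $\Lambda(11/48)\ge2/81$. This says $(35/24)^3\ge(761/432)^2$, which is false: the two sides are $3.1014\ldots$ and $3.1031\ldots$.
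\item[(E2)] If $\lambda\to\infty$ and $\eta\to0$ within $\mathcal B$, then $\xi_N/\lambda\to0$. Otherwise we obtain a limit with $c=0$ and $0<a\le1/3$. Since $\Lambda(u)\le u^2/2$, this would give $\frac98a^4\ge\frac23a^3$, which is false.
\end{itemize}

For fixed $N$, the span $L$ is bounded on $\mathcal B$. Suppose instead that $L\to\infty$. Then $\lambda\ge L/2\to\infty$, and Theorem~\ref{thm:structure} gives $\eta\to0$. By (E2), $\xi_N/\lambda\to0$. But for $L\ge1$, Lemma~\ref{le:spread} gives $1\le6C_N\,\xi_N/\lambda$, a contradiction.

Take $L_0$ above this bound, and let $\mathcal C$ be the set from Lemma~\ref{le:continuum}. The quantities $1/\lambda$, $\eta$ and $y_*/\lambda$ are continuous on $\mathcal C$ if we set them to $0$ at $L=0$. Indeed, $1/\lambda=L^3\Phi_2$ and $\xi_N/\lambda=\bar m'(\xi_N)\le L^2/4$.

The function $H=\max\{8\eta,\,3y_*/\lambda\}$ is $0$ at the starting point and exceeds $1$ at $L=L_0$. Let $\mathcal C'$ be the component of $\mathcal C\cap\{H\le1\}$ that contains the starting point. In a compact connected metric space, each component of a proper closed subset meets the boundary of that subset \citep{nadler}. So $\mathcal C'$ contains a point with $H=1$. When $N$ is large, $\lambda$ is large throughout $\mathcal C$ by Lemma~\ref{le:jensen}. By (E1), that point has $\eta=1/8$.

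\emph{Part 2.} On $\mathcal C'$, $\eta$ takes every value in $(0,1/8]$. Letting $N\to\infty$ sends $\lambda\to\infty$. The pure equilibrium gives $\eta=0$.

\emph{Part 1.} By Theorem~\ref{thm:structure}, there is $n_0>0$ such that equilibria with $\eta=1/8$ and large $\lambda$ have at least $n_0\lambda^2$ atoms. Given a large $\bar\lambda$, take $N=\lfloor n_0\bar\lambda^2\rfloor$. The point of $\mathcal C'$ with $\eta=1/8$ then has $\lambda\le\bar\lambda$. By connectedness, $\mathcal C'$ contains an equilibrium with $\lambda=\bar\lambda$. It lies in $\mathcal B$, and Lemma~\ref{le:jensen} bounds its $\xi_N/\lambda$ away from $0$. By (E2), its $\eta$ is bounded away from $0$.

\emph{Unrestricted rules.} Let $v$ be an eigenvector of $\Sigma$, and consider the rule $\tho+\tau v+u$ with $u\perp v$. The agents' response depends only on $v^\top S$, whose law does not depend on $u$. The accuracy loss increases by $\frac12u^\top\Sigma u$. So no such deviation is profitable.
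\end{proof}

\section{Proofs for Section~\ref{sec:fair}}\label{ap:fair}

\begin{proof}[\textbf{Proof of Corollary~\ref{co:fair}}]
Let $\hat\theta=\E[\theta\mid S]$. By Lemma~\ref{le:br}, $\mathcal F_s=\E[\theta^\top D\hat\theta]=\E[\hat\theta^\top D\hat\theta]$. The difference in costs is half of this, so $\mathcal F_s=2\mathcal F_u$. By Theorem~\ref{thm:structure}, $\theta$ converges in $L^2$ to the constant $\tho+tv$, and hence so does $\hat\theta$. The bound on $t$ follows from Theorem~\ref{thm:ceiling}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:approx}}]
Let $c=\eta/2$, $\alpha=c\lambda-1/2\lambda$ and $m_*(y)=\alpha+y^2/2\lambda$, so that $\bar r=U-c\lambda$. With $\mathrm{Ai}$ the Airy function, put $u(x)=\mathrm{Ai}\big((2\lambda)^{1/3}(x-\alpha)\big)$. Then $u''=2\lambda(x-\alpha)u$. On $[\alpha,\lambda]$ we have $0<u<1$ and $u'<0$. By the standard Airy asymptotics, both $\log u$ and $\log|u'|$ equal $-I(x)+O(\log\lambda)$ there, where $I(x)=\frac23\sqrt{2\lambda}\,(x-\alpha)^{3/2}$.

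Choose $\nu$ so that $\int e^{xy-x^2/2}\nu(dx)$ is proportional to
\[
F(y)=e^{3\lambda}e^{(\alpha-1)y}+\int_\alpha^\lambda u(x)e^{xy}\,dx .
\]
Then $m=F'/F$, and integration by parts gives
\begin{equation}\label{eq:airy}
2\lambda\,rF=\big(u'(\lambda)-yu(\lambda)\big)e^{\lambda y}+\big(yu(\alpha)-u'(\alpha)\big)e^{\alpha y}-(2\lambda+y^2)\,e^{3\lambda-y}e^{\alpha y}.
\end{equation}
The first term is negative for $y\ge0$ and at most $|y|e^{\alpha y}$ for $y<0$. Also $|u'(\alpha)|=O(\lambda^{1/3})$. So the last term makes $r<0$ for all $y\le2\lambda$. For $y>2\lambda$ we have $m\le\lambda<m_*$. Hence $r<0$ everywhere, and $U\le c\lambda$.

Fix $\delta>0$ with $c+(1+\delta)^2/2<1$, and let $y\in J=[c\lambda/2,(1+\delta)\lambda]$. The concave function $x\mapsto xy-I(x)$ attains its maximum $\alpha y+y^3/6\lambda$ at $x=m_*(y)$. This point lies in $[\alpha,\lambda]$, at distance $\Omega(\lambda)$ from both endpoints. So $F(y)\ge e^{\alpha y+y^3/6\lambda-O(\lambda)}$, and each term on the right of \eqref{eq:airy} is at most $e^{-\Omega(\lambda^2)}F(y)$ in absolute value.

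Thus $|r|\le e^{-\Omega(\lambda^2)}$ on $J$, and $r$ grows polynomially elsewhere. The support of $\nu$ is at distance $\Omega(\lambda)$ from the complement of $J$. Therefore $c\lambda-e^{-\Omega(\lambda^2)}\le U\le c\lambda$ on the support. The theorem follows from Lemma~\ref{le:br}.
\end{proof}

\end{document}
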